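# A Fast and Nearly Optimal Transform for Low-rank Approximation and Elimination without Pivoting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast randomized algorithms multiply a matrix by a structured orthogonal transform and then keep some rows without looking at them. The standard analyses keep more rows than the rank of interest. Gaussian elimination has no such surplus, since its $k$-th step uses exactly $k$ rows. We construct a random orthogonal (or unitary) $m\times m$ matrix $Q$ that is applied to a vector in $m\log^{O(1)}m$ operations and performs like a dense Haar matrix, with no surplus, for every $k$. Our results are the following.

1) For every nonsingular $n\times n$ matrix $A$, elimination without pivoting on $QA$ has growth factor $O((n\log n)^{3/2})$ in real arithmetic and $O(n\log^2 n)$ in complex arithmetic, with any constant probability.

2) For every $A$ and $k$, the first $k$ rows of $QA$ yield a rank-$k$ approximation with Frobenius error $O(\sqrt k)\,\|A-A_k\|_F$, with any constant probability. This is the order attained by volume sampling.

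3) No unitary transform chosen independently of $A$, however expensive, improves the first bound by more than logarithmic factors or the second by more than a constant.

## 1. INTRODUCTION

Nguyen, Do and Tran [1], following Ailon and Chazelle [2] and Sarlós [3], showed that adaptive row sampling can be avoided in low-rank approximation. After random signs and a fast transform have spread out the energy of a matrix, uniformly chosen rows suffice. The price is oversampling: their transform needs order $k\log k$ rows to capture rank $k$ [4, 5]. Yang [6] recently reduced this to $O(k)$ with a second round of the transform. Chenakkod et al. [7] obtain fast embeddings with $(1+\theta)k$ rows for fixed $\theta>0$.

The best adaptive methods need no oversampling. Volume sampling [8] selects exactly $k$ rows and loses a factor $\sqrt{k+1}$ in the Frobenius norm. Strong rank-revealing factorizations [9] lose order $\sqrt{k(m-k)}$ in the spectral norm. We ask whether a fast transform that never looks at the data can match them.

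This matters most in Gaussian elimination, where adaptive selection is called pivoting and every leading square block must be controlled. Parker [10] proposed replacing pivoting by a fast random multiplier, and the growth factors of his butterfly matrices are studied in [11]. Dense Gaussian and Haar multipliers are known to work [12, 14], but applying them classically costs as much as the elimination. Pan and Zhao [13] left structured multipliers open. Urschel [15] recently proved that a Haar orthogonal multiplier gives growth exponent $3/2$, and that no non-adaptive orthogonal multiplier has a smaller exponent. A related construction [16] conditions a single square matrix by an additive perturbation.

We attain the optimal exponent with a transform of nearly linear cost. We know of no earlier fast multiplier that does so.

The idea is to move the oversampling from the output into the transform. A Haar matrix can be generated by mixing all coordinates, freezing the first, mixing the rest, freezing the second, and so on [17]. We mix only a *window* of the next coordinates. Short windows are mixed often and long windows rarely. Each window is longer, by a polylogarithmic factor, than the number of coordinates frozen before a longer window takes over.

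Now follow the vectors of a fixed subspace whose frozen coordinates all vanish. They form a space that loses one dimension per step. When that dimension is about $b$, the relevant windows are much longer than $b$, so an ordinary oversampled embedding bound applies. When it is polylogarithmic, we can afford exact Gaussian randomness.

Our building block is the transform of [1], applied twice and analyzed with the same Khintchine inequality. The schedule is the binary counter familiar from hierarchical reshuffling [18]. Reducing a nearly singular random matrix to a small, nearly Gaussian one is in the spirit of Tao and Vu [19], who treat independent entries.

Section 2 fixes notation, and Section 3 gives the algorithm and main results. Section 4 derives them from two theorems about a single subspace. These are proved in Sections 5 and 6.

## 2. NOTATIONS AND REVIEW OF LINEAR ALGEBRA

### 2.1 Norms and random vectors

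We work over $\mathbb F=\mathbb R$ or $\mathbb C$, and set $\gamma=1$ or $\gamma=2$ respectively. Over $\mathbb R$, "unitary" means orthogonal. A Gaussian matrix has independent standard $\mathbb F$-valued entries. We assume $m\ge2$ and put $L=\lceil\log_2m\rceil$. The letters $c,C$ denote positive absolute constants.

The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the largest modulus of an entry $\|\cdot\|_{\max}$. The best rank-$k$ approximation of $A$ is $A_k$, and $P_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. Intervals $(a,b]$ consist of integers, and $x_J$ is the restriction of $x$ to $J$. We write $a=e^{\pm\delta}b$ for $e^{-\delta}b\le a\le e^{\delta}b$, also in the semidefinite order.

A uniformly random unit vector $\theta\in\mathbb F^q$ satisfies

$$\mathbb P(\sqrt q\,|\theta_1|\le \lambda)\le C\lambda^\gamma,\qquad \mathbb P(\sqrt q\,|\theta_1|\ge \lambda)\le 2e^{-c\lambda^2}.\tag{1}$$

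### 2.2 Residuals and elimination

Let $\Phi_k$ consist of the first $k$ rows of a unitary matrix $Q$. Let $E$ be a $k$-dimensional subspace with orthonormal basis $U$. If $\Phi_k$ is injective on $E$, define the *residual projector*

$$R=I-U(\Phi_kU)^{-1}\Phi_k.\tag{2}$$

Then $Rh$ is the unique vector of $h+E$ annihilated by $\Phi_k$.

For an $n\times n$ matrix $B$, let $S_k$ be the Schur complement left by $k$ steps of elimination without pivoting, with $S_0=B$. The *growth factor*, in exact arithmetic, is

$$\rho(B)=\max_{0\le k<n}\|S_k\|_{\max}/\|B\|_{\max}.$$

Suppose $B=QA$, where $A$ has columns $a_1,\dots,a_n$, and take $E=\operatorname{span}(a_1,\dots,a_k)$. The columns of $S_k$, padded with $k$ leading zeros, are then the vectors $QRa_j$ with $j>k$.

## 3. OUR ALGORITHM AND MAIN RESULTS

A *mixer* of size $N$ is a matrix

$$W=D_3FD_2FD_1,\qquad F_{ij}=\frac{\cos(2\pi ij/N)+\sin(2\pi ij/N)}{\sqrt N},\tag{3}$$

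where the $D_l$ are diagonal with independent random signs. The Hartley matrix $F$ is real, symmetric and orthogonal. It is applied in $O(N\log N)$ operations for every $N$.

Fix $\eta\in(0,1/2]$. For a small constant $c_0$ and a large constant $C_0$, put

$$\varepsilon=c_0\eta/L^2,\qquad \Lambda=\lceil C_0L^2/\varepsilon^2\rceil,\qquad s=\Lambda L,\qquad K=4\Lambda^2.$$

A *time* is a multiple $t$ of $s$ with $0\le t<m$. Let $b(t)$ be the largest number of the form $s2^v$ that divides $t$, with $b(0)=\infty$. The long and short windows at time $t$ are

$$I_t=\big(t,\min\{m,\,t+Kb(t)\}\big],\qquad J_t=\big(t,\min\{m,\,t+Ks\}\big].$$

> **Algorithm 1: The look-ahead transform**
>
> **Setup.** Independently for each time $t$, draw a mixer $W_t$ of size $|I_t|$ and a Gaussian matrix $G_t$ of size $\min\{s,m-t\}\times|J_t|$. Using Householder reflections, form a unitary $O_t$ whose leading rows are the Gram–Schmidt orthonormalization of the rows of $G_t$.
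>
> **Input:** $x\in\mathbb F^m$. **Output:** $Qx$.
>
> For $t=0,s,2s,\dots$:
> 1. Replace $x_{I_t}$ by $W_tx_{I_t}$.
> 2. Replace $x_{J_t}$ by $O_tx_{J_t}$.

**THEOREM 1.** *Let $A\in\mathbb F^{m\times n}$ and $\beta\in(0,1)$, and let $Q$ be the unitary matrix of Algorithm 1.*

1. *Let $m=n$ and let $A$ be nonsingular. With probability at least $1-\beta-n^{-8}$, elimination without pivoting on $QA$ meets no zero pivot, its multipliers have modulus at most $C(n/\beta)^{1/\gamma}\sqrt{\log n}$, and*
$$\rho(QA)\le\begin{cases}C\beta^{-1}(n\log n)^{3/2},&\mathbb F=\mathbb R,\\ C\beta^{-1/2}\,n\log^2n,&\mathbb F=\mathbb C.\end{cases}$$

2. *Let $1\le k<m$, and let $\tilde A_k$ be obtained by projecting the rows of $A$ onto the span of the $k$ rows of $\Phi_kA$. With probability at least $1-\beta-m^{-8}$,*
$$\|A-\tilde A_k\|_F\le C\beta^{-1/\gamma}\sqrt{k+1}\,\|A-A_k\|_F.$$

3. *Applying $Q$ or $Q^*$ to a vector takes $O(\eta^{-6}m\log^{19}m)$ operations.*

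The choice $\eta=1/2$ suffices here. Smaller values sharpen the comparison with Haar matrices in Theorem 2. The next statement shows that the first two bounds are essentially best possible. The exponent in its real elimination case is due to Urschel [15], and we include a short proof covering both fields.

**PROPOSITION 1.** *Let $Q$ be any random unitary $m\times m$ matrix.*

1. *For large $m$, some nonsingular $A$ has $\rho(QA)\ge c\,m^{1/2+1/\gamma}/\log m$ with probability at least $1/2$.*
2. *For each $1\le k<m$, some $A$ has $\|A-\tilde A_k\|_F\ge c\sqrt{k+1}\,\|A-A_k\|_F>0$ with probability at least $1/2$.*

*Remark 1.* The unitary Fourier matrix has growth at least $n$ under every ordering of its rows and columns [20]. So in complex arithmetic, our bound is within a factor $O(\log^2n)$ of the best worst-case growth that any pivoting strategy could have.

*Remark 2.* Claim 2 gives spectral error $O(\sqrt{k(m-k)})\,\|A-A_k\|$, the order guaranteed in [9].

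*Remark 3.* The projection in claim 2 needs a second pass over $A$, which can be avoided. Suppose $k<\min\{m,n\}$ and $\operatorname{rank}A\ge k$. Let $\Psi_k$ come from an independent transform of size $n$, and put $Y=A\Psi_k^*$. Then

$$A-Y(\Phi_kY)^{-1}\Phi_kA=R(I-P_E)A,\qquad E=\operatorname{range}Y.$$

Claim 2 for $A^*$ and inequality (5) below bound the norm of this error by $O(k)\|A-A_k\|_F$ with constant probability. The matrices $Y$, $\Phi_kY$ and $\Phi_kA$ are obtained for all $k$ together in $mn\log^{O(1)}(mn)$ operations.

## 4. PROOF OF THEOREM 1

Fix $0\le k<m$ and a $k$-dimensional subspace $E$, and let $R$ be as in (2). The length of $Rh$ has a heavy tail, so a union bound over many vectors $h$ would be too costly. The next theorem shows that the heavy tail comes from one factor shared by all $h$.

**THEOREM 2.** *There is a random variable $\xi>0$, depending on $E$ but not on $h$, with $\mathbb P(\xi>\lambda)\le C\lambda^{-\gamma}$ and the following property. For each fixed $h$ there is a random variable $Z_h>0$ with $\mathbb E[Z_h^2\mid\xi]\le9\xi^4$ such that, with probability at least $1-m^{-12}$, $\Phi_k$ is injective on $E$ and*

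$$\|Rh\|^2=e^{\pm\eta}(k+1)\,Z_h\operatorname{dist}(h,E)^2,\qquad Z_h\le CL^2\xi^2.\tag{4}$$

*Moreover, $Z_h$ has the law of $1/(q|\theta_1|^2)$, where $\theta$ is a uniform unit vector in $\mathbb F^q$ and $\min\{k+1,s\}\le q\le k+1$.*

For a Haar matrix, the first relation in (4) is exact with $q=k+1$. Hence, as $k\to\infty$ and $\eta\to0$, the normalized residual has the same limiting law for both transforms.

The second theorem says that the residual is spread over the remaining coordinates.

**THEOREM 3.** *Fix $h\notin E$. With probability at least $1-m^{-12}$,*

$$\|QRh\|_{\max}\le C\sqrt{L/(m-k)}\,\|Rh\|.$$

*For $\lambda>0$, with probability at least $1-C\lambda^{-\gamma}-m^{-12}$,*

$$|(QRh)_{k+1}|\ge\frac{\|Rh\|}{\lambda\sqrt{m-k}}.$$

PROOF. (*Theorem 1*)

*Claim 1.* Apply Theorems 2 and 3 to $E=\operatorname{span}(a_1,\dots,a_k)$ and $h=a_j$, for all $0\le k<j\le n$. Write $\xi_k$ for the shared factor. Since $\|a_j\|\le\sqrt n\,\|QA\|_{\max}$, Section 2.2 gives

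$$\rho(QA)\le C\sqrt n\,L^{3/2}\max_k\,\xi_k\sqrt{\frac{k+1}{n-k}}.$$

The maximum exceeds $\lambda$ with probability at most

$$C\lambda^{-\gamma}\sum_{k<n}\Big(\frac{k+1}{n-k}\Big)^{\gamma/2}.$$

The sum is $O(n)$ for $\gamma=1$ and $O(n\log n)$ for $\gamma=2$. Choosing $\lambda$ to make this probability $\beta/2$ gives the growth bounds.

The multipliers of step $k+1$ are $(QRa_{k+1})_i/(QRa_{k+1})_{k+1}$. Theorem 3 with $\lambda=C(n/\beta)^{1/\gamma}$ bounds all of them, at a further cost of $\beta/2$. The other exceptional events have total probability at most $3n^2\cdot n^{-12}\le n^{-8}$.

*Claim 2.* We first show that for every fixed matrix $H$ with $m$ rows,

$$\mathbb P\big(\|RH\|_F>\lambda\sqrt{k+1}\,\|H\|_F\big)\le C\lambda^{-\gamma}+m^{-11}.\tag{5}$$

Both norms depend only on $HH^*$, so we may assume that $H$ has at most $m$ columns $h_j$ and that $\|H\|_F=1$. Put $Z=\sum_j\|h_j\|^2Z_{h_j}$. By (4), $\|RH\|_F^2\le2(k+1)Z$ outside an event of probability $m^{-11}$. By convexity, $\mathbb E[Z^2\mid\xi]\le9\xi^4$. Therefore

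$$\mathbb P(2Z>\lambda^2)\le\mathbb E\min\{1,36\,\xi^4/\lambda^4\}\le C\lambda^{-\gamma},$$

which proves (5).

Now let $E$ be spanned by the top $k$ left singular vectors of $A$. The rows of $A-RA$ lie in the row space of $\Phi_kA$, and $RA_k=0$. Hence $\|A-\tilde A_k\|_F\le\|R(A-A_k)\|_F$, and (5) applies.

*Claim 3.* For each of the at most $L$ finite values $b$, at most $m/b$ times have $b(t)=b$. The long windows therefore have total length $O(mKL)$, and the mixers cost $O(mKL^2)$. The $O_t$ use at most $m$ reflections in all, each of length at most $Ks$. The total is $O(mKs)=O(\eta^{-6}mL^{19})$. □

### 4.1 Proof of Proposition 1

In each part it suffices, by averaging, to give a random $A$ independent of $Q$.

For the first part take $A$ Gaussian, so that $B=QA$ is Gaussian. Let $B_k$ be its leading $k\times k$ block and $\pi_k$ its $k$-th pivot. Block inversion gives

$$B_k^{-1}=(B_{k-1}^{-1}\oplus0)+xy^*/\pi_k.$$

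Here $x$ is annihilated by the first $k-1$ rows of $B_k$, $y^*$ annihilates its first $k-1$ columns, and $x_k=y_k=1$.

Exposing the rows in order shows that the numbers $\pi_k/\|x\|$ are independent standard Gaussians. With probability $0.9$, one of them with $m/2\le k<m$ has modulus at most $Cm^{-1/\gamma}$. By (1), with probability $0.9$ we have $\|y\|\ge c\sqrt{m/L}$ for all these $k$. Then some $k<m$ has

$$\|B_k^{-1}\|\ge c\,m^{1/2+1/\gamma}/\sqrt L.$$

Take the first such $k$. The next pivot is $g-g_1^*B_k^{-1}g_2$ with fresh Gaussians $g,g_1,g_2$. It has modulus at least $c\|B_k^{-1}\|$ with probability $0.9$. Finally, $\|B\|_{\max}\le C\sqrt L$ with probability $0.9$.

For the second part let $[U,h]$ be a uniformly random orthonormal frame of $k+1$ vectors, and let $A=[\lambda U,h]$ with $\lambda>1$. Then $\|A-A_k\|_F=1$. The kernel of $\Phi_k[U,h]$ contains a uniform unit vector $\theta$. The vector $x=(\theta_1/\lambda,\dots,\theta_k/\lambda,\theta_{k+1})$ satisfies $\tilde A_kx=0$ and $\|Ax\|=1$. So the error is at least $1/\|x\|$, which tends to $1/|\theta_{k+1}|$ as $\lambda\to\infty$. Now use (1). □

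## 5. PROOFS OF THEOREMS 2 AND 3

Since $R$ annihilates $E$, we may assume that $h$ is a unit vector orthogonal to $E$. Put

$$\mathcal G=E+\operatorname{span}(h),\qquad\mathcal G_t=\{x\in\mathcal G:\Phi_tx=0\},\qquad h_t=P_{\mathcal G_t}h,\qquad\delta=4\varepsilon L.$$

For an input $x$, let $x^{(t)}$ be the state of Algorithm 1 just before time $t$. Let $x^{(t+)}$ be the state after $W_t$ and before $O_t$. The first $t$ coordinates of $x^{(t)}$ are final, so $\mathcal G_t$ is determined before time $t$.

Call $t$ *full* if $I_t=(t,m]$. We need two properties of the schedule.

**(S1)** If $b=s2^v\le b(t)$, the operations at times strictly between $t$ and $t+b$ act inside $(t,t+Kb]\cap I_t$.

Indeed, such a time $\tau$ has $b(\tau)\le b/2$, so its window ends by $t+b+Kb/2\le t+Kb$.

**(S2)** Suppose $t$ is not full. Put $b=b(t)$, $t'=t-b$ and $J'=(t',t+Kb]$. Then $J'\subset I_{t'}$, and

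$$\|x^{(t)}_{I_t}\|\le\|x^{(t'+)}_{J'}\|,\quad\text{with equality if }\Phi_tx=0.$$

The inclusion holds because $b(t')\ge2b$. By (S1), all operations after $W_{t'}$ and before time $t$ act inside $J'$, so they preserve the norm on $J'$. Finally, $J'=(t',t]\cup I_t$.

The following lemma is all we use about mixers. It is proved in Section 6.

**LEMMA 1.** *Let $W$ be a mixer of size $N\le m$. Let $\mathcal U,\mathcal V\subset\mathbb F^N$ be fixed subspaces with $d=\dim\mathcal V\ge\max\{s,\Lambda\dim\mathcal U\}$. With probability at least $1-m^{-20}$, every $x\in\mathcal U$ satisfies*

$$(1-\varepsilon)\tfrac dN\|x\|^2\le\|P_{\mathcal V}Wx\|^2\le(1+\varepsilon)\tfrac dN\|x\|^2.$$

*The same statement holds for $W^*$.*

We apply Lemma 1 to $W_t$ after conditioning on all the other random matrices. Each application, and each Gaussian or spherical concentration bound below, discards an event of probability at most $m^{-20}$. For fixed $E$ and $h$ there are fewer than $10m^2$ such events, with total probability at most $m^{-12}$. The next two lemmas hold outside them and are proved at the end of the section.

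**LEMMA 2.** *Let $t$ be a time and $J=(t,t+\ell]\subset I_t$. Suppose that $J=(t,m]$ or that $\ell\ge\max\{s,2\Lambda\dim\mathcal G_t\}$. Then every $x\in\mathcal G_t$ satisfies*

$$\|x^{(t+)}_J\|^2=e^{\pm\delta}\frac{\ell}{m-t}\|x\|^2.$$

Define

$$t_2=s\lfloor k/s\rfloor,\qquad t_1=\max\{t_2-s,0\},\qquad q=k+1-t_1.$$

Then $q\le2s$, and $q>s$ unless $t_1=0$.

**LEMMA 3.** *We have $\dim\mathcal G_{t_1}=q$ and $\|h_{t_1}\|^2=e^{\pm\eta/2}\,q/(k+1)$.*

### 5.1 Proof of Theorem 2

Consider the affine space

$$\mathcal A_t=(h+E)\cap\mathcal G_t=\{x\in\mathcal G_t:h^*x=1\},$$

whose direction space is $E_t=E\cap\ker\Phi_t$. Let $\alpha_t$ be the least squared norm of its vectors. Then $\alpha_t=\|h_t\|^{-2}$, so Lemma 3 gives

$$\dim E_{t_1}=k-t_1,\qquad\alpha_{t_1}=e^{\pm\eta/2}(k+1)/q.\tag{6}$$

We impose the remaining constraints in two steps. The first uses $r=t_2-t_1$ rows at time $t=t_1$, and the second uses $r=k-t_2$ rows at time $t=t_2$. A step with $r=0$ is skipped.

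In either step, define

$$|x|_t=\sqrt{(m-t)/|J_t|}\;\|x^{(t+)}_{J_t}\|.$$

Since $\dim\mathcal G_t\le2s$, Lemma 2 gives $|x|_t^2=e^{\pm\delta}\|x\|^2$ on $\mathcal G_t$. Choose a $|\cdot|_t$-orthonormal basis $e_1,\dots,e_{k-t}$ of $E_t$ by a rule that does not involve $h$. Let $w$ be the $|\cdot|_t$-shortest vector of $\mathcal A_t$. It is $|\cdot|_t$-orthogonal to $E_t$.

The images of $e_1,\dots,e_{k-t},w$ under $x\mapsto x^{(t+)}_{J_t}$, once normalized, are orthonormal and independent of $G_t$. Applying the first $r$ rows of $G_t$ to them gives a Gaussian matrix $[\Gamma,z]$, independent of the past. Its block $\Gamma$, of size $r\times(k-t)$, does not depend on $h$.

These Gaussians can be defined on all outcomes. If $E_t$ has the wrong dimension or $|\cdot|_t$ is degenerate on it, use fixed orthonormal vectors for $\Gamma$. If the last vector is undefined, use any unit vector orthogonal to the others and determined by the past.

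A vector $w+\sum_ic_ie_i$ lies in $\mathcal A_{t+r}$ exactly when $\Gamma c+|w|_tz=0$. Almost surely $\Gamma$ has full row rank, so $\dim E_{t+r}=k-t-r$. The least value of $|\cdot|_t^2$ on $\mathcal A_{t+r}$ is $|w|_t^2(1+\|\Gamma^\dagger z\|^2)$, where $\Gamma^\dagger$ is the pseudoinverse. Hence

$$\alpha_{t+r}=e^{\pm2\delta}\alpha_t\,(1+\|\Gamma^\dagger z\|^2).\tag{7}$$

After both steps $E_k=\{0\}$, so $\Phi_k$ is injective on $E$ and $\alpha_k=\|Rh\|^2$. Let $\Gamma_1,z_1,\Gamma_2,z_2$ be the independent Gaussians of the two steps, and put

$$Z_h=\frac1q\prod_{i=1}^2\big(1+\|\Gamma_i^\dagger z_i\|^2\big),\qquad\xi^2=\frac1q\prod_{i=1}^2\big(1+\|\Gamma_i^\dagger\|_F^2\big).$$

A skipped step contributes the factor $1$. For small $c_0$ we have $4\delta\le\eta/2$, so (6) and (7) give the first relation in (4). Given the $\Gamma_i$, Gaussian concentration gives $\|\Gamma_i^\dagger z_i\|^2\le CL\|\Gamma_i^\dagger\|_F^2$, which proves the second. Gaussian moments give

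$$\mathbb E[Z_h\mid\Gamma_1,\Gamma_2]=\xi^2,\qquad\mathbb E[Z_h^2\mid\Gamma_1,\Gamma_2]\le9\xi^4.$$

To identify the law of $Z_h$, perform the same two steps for a $(q-1)\times q$ Gaussian matrix, with $h$ the first coordinate vector of $\mathbb F^q$. Then (7) is exact, and the kernel is spanned by a uniform unit vector $\theta$. So $qZ_h$ has the law of $|\theta_1|^{-2}$.

Finally, the Paley–Zygmund inequality gives $\mathbb P(Z_h\ge\xi^2/2\mid\Gamma_1,\Gamma_2)\ge1/36$. By (1),

$$\mathbb P(\xi>\lambda)\le36\,\mathbb P(Z_h>\lambda^2/2)\le C\lambda^{-\gamma}.\qquad\square$$

### 5.2 Proof of Theorem 3

Choose a unit vector $w\in\mathcal G_k$ as a function of $\Phi_k$. Outside the discarded events, $\mathcal G_k$ is the line through $Rh$, so it suffices to treat $w$.

*The pivot.* Let $t=t_2$. Condition on the operations before $O_t$ and on the first $k-t$ rows of $O_t$, which together determine $w$. Then $(Qw)_{k+1}$ is distributed as a coordinate of a uniformly oriented vector of length $\|w^{(t+)}_{J_t}\|$ in dimension $|J_t|-(k-t)$.

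If $J_t=(t,m]$, its mean square is $1/(m-k)$. Otherwise $m-t>Ks$, and Lemma 2 shows that its mean square is at least $e^{-\delta}/(m-t)\ge c/(m-k)$. The second assertion now follows from (1).

*The largest coordinate.* Let $T$ be the first time with $m-T\le Ks$. From then on $J_t=(t,m]$, so each new row of $Q$ is uniform among the unit vectors orthogonal to the earlier rows. If $k\ge T$, the first assertion follows from (1).

Assume $k<T$. We claim that every time $t$ with $t_2\le t\le T$ satisfies

$$\|w^{(t+)}_{J_t}\|^2\le C|J_t|/(m-k).\tag{8}$$

This suffices. For $i>k$, take $t=\min\{T,s\lfloor(i-1)/s\rfloor\}$. As above, $(Qw)_i$ is conditionally distributed as a coordinate of a uniformly oriented vector of length $\|w^{(t+)}_{J_t}\|$. The dimension is at least $|J_t|-s\ge|J_t|/2$, so (1) and (8) bound this coordinate.

For $t=t_2$, inequality (8) follows from Lemma 2. For $t>k$, let $\tau$ be the first full time in $(k,t]$. If there is none, let $\tau$ maximize $b(\cdot)$ among the times in $(k,t]$, so that $t<\tau+b(\tau)$.

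In both cases all operations from $W_\tau$ through $W_t$ act inside $I_\tau$, by fullness or by (S1). Thus

$$w^{(t+)}_{J_t}=YW_\tau w^{(\tau)}_{I_\tau},$$

where $Y$ has $|J_t|\ge s$ orthonormal rows. Neither $Y$ nor $w^{(\tau)}$ depends on $W_\tau$. By Lemma 1, inequality (8) reduces to

$$\|w^{(\tau)}_{I_\tau}\|^2\le C|I_\tau|/(m-k).\tag{9}$$

Suppose $\tau$ is full. Let $b$ be the least number $s2^v$ with $Kb\ge m-k$. Since $m-k>(K-1)s$, we have $b\le2(m-k)/K$. The first multiple of $b$ after $k$ is a full time, so $\tau\le k+b$. Hence $|I_\tau|\ge(m-k)/2$, and (9) holds.

Otherwise put $b=b(\tau)$ and $\tau'=\tau-b$. Maximality forces $\tau'\le k$. So $w\in\mathcal G_{\tau'}$ and $\dim\mathcal G_{\tau'}\le k+1-\tau'\le b$. By (S2) and Lemma 2,

$$\|w^{(\tau)}_{I_\tau}\|^2\le e^\delta\frac{(K+1)b}{m-\tau'}\le\frac{C|I_\tau|}{m-k}.\qquad\square$$

### 5.3 Proofs of Lemmas 2 and 3

PROOF. (*Lemma 2*) Apply Lemma 1 at every time $t$, to every interval $J=(t,t+\ell]\subset I_t$ with $\ell\ge\max\{s,\Lambda\dim\mathcal G_t\}$. These are at most $m^2$ applications, and they give

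$$\frac{\|x^{(t+)}_J\|^2}{|J|}=(1\pm\varepsilon)\frac{\|x^{(t)}_{I_t}\|^2}{|I_t|}\qquad(x\in\mathcal G_t).\tag{10}$$

For $x\in\mathcal G_t$, put $f_t(x)=(m-t)\|x^{(t)}_{I_t}\|^2/|I_t|$. If $t$ is full, then $f_t(x)=\|x\|^2$.

Suppose $t$ is not full and $Kb(t)\ge2\Lambda\dim\mathcal G_t$. In the notation of (S2),

$$\Lambda\dim\mathcal G_{t'}\le\Lambda(\dim\mathcal G_t+b)\le Kb.$$

So (10) applies to $J'$ at time $t'$, and again $Kb(t')\ge2\Lambda\dim\mathcal G_{t'}$. The equality case of (S2) gives

$$f_t(x)=(1\pm\varepsilon)\,\frac{K+1}{K}\cdot\frac{m-t}{m-t'}\,f_{t'}(x)=e^{\pm2\varepsilon}f_{t'}(x),$$

because $m-t>Kb$ and $1/K\le\varepsilon$.

Passing from $t$ to $t'$ clears one binary digit of $t/s$, so at most $L$ such moves reach a full time. Hence $f_t(x)=e^{\pm2\varepsilon L}\|x\|^2$.

If $J=(t,m]$, the lemma is immediate. Otherwise $Kb(t)\ge\ell\ge2\Lambda\dim\mathcal G_t$, and one more use of (10) completes the proof. □

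PROOF. (*Lemma 3*) We move from time $0$ to $t_1$ in steps. At a time $t<t_1$, put $p=k+1-t$, so that $p>2s$.

- If $p\ge2\Lambda s$, take a *long step*, whose size $b$ is the largest number $s2^v\le p/\Lambda$.
- Otherwise take a *short step* of size $b=s$.

The sizes never increase, so $b\le b(t)$. No step passes $t_1$, since a long step leaves $p-b\ge2s\ge q$.

Assuming $\dim\mathcal G_t=p$, we show that $\dim\mathcal G_{t+b}=p-b$ and

$$\|h_t\|^2-\|h_{t+b}\|^2=e^{\pm4\delta}\,\frac bp\,\|h_t\|^2.\tag{11}$$

Identify $\mathcal G_t$ isometrically with $\mathbb F^p$. If $\mathcal G_{t+b}$ is the kernel of a $b\times p$ matrix $M$ of full row rank, the left side of (11) equals

$$(Mh_t)^*(MM^*)^{-1}(Mh_t).\tag{12}$$

*Long step.* Let $N=|I_t|$, and let $X$ be the map $x\mapsto\sqrt{(m-t)/N}\,x^{(t)}_{I_t}$ on $\mathcal G_t$. Since $Kb(t)\ge Kp/(2\Lambda)=2\Lambda p$, Lemma 2 with $J=I_t$ gives $X^*X=e^{\pm\delta}I$.

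By (S1) we may take $M=YW_tX$, where $Y$ has $b$ orthonormal rows and is determined by the operations after $W_t$. Apply Lemma 1 to $W_t$, with $\mathcal U$ the line through $Xh_t$ and $\mathcal V=\operatorname{range}Y^*$. This gives

$$\|Mh_t\|^2=e^{\pm2\delta}\frac bN\|h_t\|^2.$$

Apply it also to $W_t^*$, with $\mathcal U=\operatorname{range}Y^*$ and $\mathcal V=\operatorname{range}X$. This is allowed because $p\ge\Lambda b$, and it gives

$$MM^*=e^{\pm2\delta}\frac pN\,I.$$

So $M$ has full row rank, and (12) yields (11).

*Short step.* Let $X$ be the map $x\mapsto\sqrt{(m-t)/|J_t|}\,x^{(t+)}_{J_t}$ on $\mathcal G_t$. Since $Ks\ge2\Lambda p$, Lemma 2 gives $X=X_0S$, where $X_0$ is an isometry, $S$ is positive definite and $S^2=e^{\pm\delta}I$.

We may take $M=\Gamma S$, where $\Gamma=G_tX_0$ is Gaussian. Then (12) equals $e^{\pm\delta}\|PSh_t\|^2$, where $P$ projects onto a uniformly random $s$-dimensional subspace of $\mathbb F^p$. Since $s\ge C_0L/\varepsilon^2$, chi-square concentration gives $\|PSh_t\|^2=(1\pm\varepsilon)(s/p)\|Sh_t\|^2$. This proves (11).

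In all steps $b/p\le1/2$, so (11) implies

$$\log\frac{\|h_{t+b}\|^2}{\|h_t\|^2}=\log\frac{p-b}{p}\pm C\delta\,\frac bp.$$

The main terms telescope to $\log(q/(k+1))$. Also $\sum b/p\le\log(k+1)\le L$. The total error is at most $C\delta L=4Cc_0\eta\le\eta/2$. □

## 6. THE MIXING BOUND

We prove Lemma 1 from three standard facts about independent random signs $\sigma_j$. Write $\|Y\|_{(r)}=(\mathbb E\|Y\|^r)^{1/r}$, with $r\ge2$.

- **Convex concentration** [21]. A nonnegative convex $a$-Lipschitz function of the signs differs from its root mean square by more than $Ca(1+\lambda)$ with probability at most $4e^{-\lambda^2}$.

- **Noncommutative Khintchine inequality** [22]. Let $X,Y$ have rows $x_j,y_j$ and at most $m$ columns, and let $D=\operatorname{diag}(\sigma_j)$. For $r\ge L$,
$$\|X^*DY\|_{(r)}\le C\sqrt r\,\Big(\|X\|\max_j\|y_j\|+\|Y\|\max_j\|x_j\|\Big).\tag{13}$$
For vectors, $\|\sum_j\sigma_jx_j\|_{(r)}\le C\sqrt r\,(\sum_j\|x_j\|^2)^{1/2}$.

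- **Decoupling** [23, Theorem 8.11]. For matrices $B_{ij}$ and an independent copy $\sigma'$ of $\sigma$,
$$\Big\|\sum_{i\ne j}\sigma_i\sigma_jB_{ij}\Big\|_{(r)}\le4\Big\|\sum_{i\ne j}\sigma_i\sigma_j'B_{ij}\Big\|_{(r)}.$$

PROOF. (*Lemma 1*) The matrices $W$ and $W^*$ have the same law, so we treat $W$. Let $U_0,V_0$ be orthonormal bases of $\mathcal U,\mathcal V$. Put $\kappa=\max\{\dim\mathcal U,L\}$, so that $d\ge\Lambda\kappa$.

Let $U=FD_1U_0$ and $V=FD_3V_0$ have rows $u_j$ and $v_j$. Split $VV^*=P_1+P_2$ into its diagonal and off-diagonal parts. Then

$$U_0^*W^*P_{\mathcal V}WU_0=U^*P_1U+U^*D_2P_2D_2U.\tag{14}$$

*Row norms.* Each row norm is a convex $\sqrt{2/N}$-Lipschitz function of the signs. Let $\mu_j=\mathbb E\|v_j\|^2\le2d/N$. With probability at least $1-m^{-21}$, for all $j$,

$$\|u_j\|^2\le\frac{C\kappa}N,\qquad\|v_j\|^2\le\frac{Cd}N,\qquad\big|\|v_j\|^2-\mu_j\big|\le\frac{C\sqrt{dL}}N.$$

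Fix $D_1,D_3$ with these properties.

*The diagonal part.* Let $\ell_i\le1$ be the squared row norms of $V_0$, which sum to $d$. Since $NF_{ij}^2=1+\sin(4\pi ij/N)$,

$$\nu_j:=\mu_j-\frac dN=\frac1N\sum_i\sin(4\pi ij/N)\,\ell_i.$$

The sine matrix is the imaginary part of a matrix of unnormalized Fourier rows, each repeated at most twice. Its norm is therefore at most $\sqrt{2N}$, and $\sum_j\nu_j^2\le2d/N$.

Put $a=\varepsilon d/(8N)$. Using $|\nu_j|\le a+\nu_j^2/a$ and $\sum_ju_j^*u_j=I$, we get

$$\Big\|U^*P_1U-\frac dNI\Big\|\le\frac{C\sqrt{dL}}N+\frac{\varepsilon d}{8N}+\frac{C\kappa}{\varepsilon N}\le\frac{\varepsilon d}{2N}.$$

*The off-diagonal part.* Take $r=21L$. Let $D'$ be an independent copy of $D_2$, and let $Y=P_2D'U$ have rows $y_i$. We have $\|P_2\|\le2$, and row $i$ of $P_2$ has norm at most $\|v_i\|$. So (13) and the vector inequality give

$$\|Y\|_{(r)}\le C\sqrt{rd/N},\qquad\Big\|\max_i\|y_i\|\Big\|_{(r)}\le\frac{C\sqrt{rd\kappa}}N,$$

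where the maximum costs a factor $N^{1/r}\le2$. Decoupling, followed by (13) conditionally on $D'$, gives

$$\|U^*D_2P_2D_2U\|_{(r)}\le4\|U^*D_2Y\|_{(r)}\le\frac{Cr\sqrt{d\kappa}}N.$$

By Markov's inequality, the norm exceeds twice this bound with probability at most $2^{-r}\le m^{-21}$. Since $d\ge C_0L^2\kappa/\varepsilon^2$, twice the bound is at most $\varepsilon d/(2N)$ for large $C_0$. Adding the two parts of (14) proves the lemma. □

## 7. CONCLUSION

We have shown that mixing in overlapping windows turns oversampled embedding bounds into guarantees with no oversampling. The resulting transform is exactly unitary and has nearly linear cost. It attains the optimal order of error for approximation from $k$ rows, and the optimal growth exponent for elimination without pivoting.

The result is asymptotic. We have not optimized the power of the logarithm in the running time, and the stated windows are too long for practical use. It remains open whether the same bounds can be reached in $O(m\log m)$ operations, and we have not determined the exact logarithmic factor in the growth.
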